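# Event-triggered consensus under time-varying interactions: A sharp bound for the static trigger

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ single integrators on an undirected time-varying graph. Each agent broadcasts its state at the initial time, and again whenever it has moved by a common threshold $c$. We assume only that the weights are locally integrable and that the edges whose weights have infinite integral form a connected graph. We prove that, after a finite time, two agents at distance $d$ in that graph differ by at most $(n-1+d)c$. Persistence of excitation is not needed, and the bound involves neither the gain nor the sizes of the weights. In the worst case over weights and initial states, the resulting bound $(n-1+\mathrm{diam})c$ is exact on every connected cocomparability graph, including paths, stars and complete graphs. On every connected graph it is within a factor $5/2$ of the worst case. A weight-independent analysis that uses only the size of the errors cannot give less than $2(n-1)c$. For an exponentially decaying threshold we obtain Zeno-free consensus at every decay rate, under the same connectivity condition. That condition is necessary for both conclusions.

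## 1. Introduction

Animal groups, vehicle teams and sensor networks can reach agreement although each member hears only a few others, and only from time to time. The averaging rule of Vicsek et al. (1995), analysed by Jadbabaie et al. (2003), is the standard model of this behaviour. When the members also limit their transmissions, the question becomes how much accuracy the saving costs.

For continuous communication the role of the network is well understood. Hendrickx and Tsitsiklis (2013) showed that symmetric, and more generally cut-balanced, systems reach consensus when the edges with divergent weight integral form a connected graph. Chowdhury et al. (2016) obtained exponential rates under persistence of excitation. Shi and Johansson (2013) showed, for switching graphs with a dwell time, that robustness to bounded additive disturbances requires uniform joint connectivity. For integrable disturbances on bidirectional graphs, the uniformity can be dropped.

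Seyboth et al. (2013) analysed threshold-based broadcasting on a fixed graph. With a constant threshold $c$, their disagreement vector approaches a ball of radius $\|L\|\sqrt n\,c/\lambda_2(L)$. Kia et al. (2015) and Cheng et al. (2020) studied event-triggered schemes on jointly connected switching graphs. Our starting point is Theorem 2 of Arun Kumar, Chowdhury, Srikant and Raisch (2017), which treats static and dynamic triggers under persistently exciting weights. Their radius depends on the gain and on the excitation constants, and it grows without bound as the excitation weakens.

Frasca (2012) proved finite-time agreement up to one quantization step on time-varying graphs, when all agents share one monotone memoryless quantizer. Ceragioli et al. (2011) treated a shared hysteretic quantizer on a fixed graph. Under the static trigger each agent has its own lattice and its own memory, and we shall see that the worst-case disagreement then grows linearly with $n$.

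We keep the protocol of Arun Kumar et al., remove the excitation hypothesis, and replace their radius by a combinatorial bound. The proof shows that the state is eventually confined to one translate of a permutohedron.

Several tools have antecedents elsewhere. The unit transfers used in our lower bounds resemble labeled chip-firing (Hopkins et al., 2017), and Galashin et al. (2019) proved that related discrete firing processes cannot escape a permutohedron. Our exchange step resembles the tightening step of Frank and Murota (2022). Lemma 2 is a continuous-time version of the local divergence argument of Rabani et al. (1998), combined with the ordering argument of Hendrickx and Tsitsiklis.

Section 2 collects the notation and Section 3 describes the network. Section 4 introduces the triggers and bounds the effect of the errors. Section 5 contains the main theorem, its sharpness, and extensions to switching and directed graphs. Section 6 gives an example and Section 7 concludes.

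## 2. Preliminaries

### 2.1 Notions of graph theory

Let $\mathcal G=(V,E)$ be an undirected graph with $V=\{1,\dots,n\}$ and $n\ge2$. Its edges carry nonnegative, locally integrable weights $w_{ij}(t)=w_{ji}(t)$, and $w_{ij}=0$ for non-edges. The Laplacian is defined by
$$(L(t)z)_i=\sum_j w_{ij}(t)(z_i-z_j).$$
The *edge states* $x_e$ are the differences $x_i-x_j$ along the edges, with arbitrary orientation.

A *cocomparability graph* is a graph whose nodes can be partially ordered so that two distinct nodes are adjacent exactly when they are incomparable. Complete graphs and all interval graphs, such as paths, stars and caterpillars, are of this kind.

### 2.2 Persistence of excitation

**Definition 1.** An edge $ij$ is *persistently exciting* (PE) with positive constants $(\mu_1,\mu_2,T)$ if
$$\mu_1\le\int_t^{t+T}w_{ij}\le\mu_2\qquad\text{for all }t\ge0 .$$
It is *persistent* if $\int_0^\infty w_{ij}=\infty$. The graph on $V$ formed by the persistent edges is $\mathcal G_\infty$, and $d(i,j)$ is the distance in $\mathcal G_\infty$.

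Every PE edge is persistent. For bounded weights this remains true if excitation is defined through $w_{ij}^2$. A persistent edge may have a weight that tends to zero, or be silent for longer and longer periods.

### 2.3 Other conventions

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_a$ for the $a$-th unit vector. For $S\subseteq V$ we put $z(S)=\sum_{a\in S}z_a$.

The *slack* of $S$ at $\pi\in\mathbb R^n$ and the *permutohedron* are
$$\sigma_S(\pi)=\sum_{l=1}^{|S|}(n-l)-\pi(S),\qquad P=\{\pi:\ \sigma_V(\pi)=0,\ \ \sigma_S(\pi)\ge0\ \text{ for all }S\subseteq V\}.$$
The set $P$ is closed, convex and invariant under permutations of the coordinates. It contains $(0,1,\dots,n-1)$ and lies in $[0,n-1]^n$. With $r=n-|S|$,
$$\sigma_{S\setminus\{a\}}-\sigma_S=\pi_a-r\quad(a\in S),\qquad \sigma_{S\cup\{b\}}-\sigma_S=r-1-\pi_b\quad(b\notin S).\tag{1}$$

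We use two standard facts about absolutely continuous functions. The derivative of such a function vanishes almost everywhere on each level set. The minimum of finitely many such functions is absolutely continuous, and almost everywhere its derivative equals that of every function attaining the minimum.

## 3. Network Model

### 3.1 Single integrator

With continuous communication and gain $k>0$, the agents obey the *nominal system*
$$\dot z=-kL(t)z.\tag{2}$$
We denote its transition matrix by $\Phi(t,s)$. The system preserves the average, and in forward time its entries stay between their initial minimum and maximum.

For comparison, suppose that the edges of a spanning tree are PE. Let $\Lambda$ be the diagonal matrix of the nonzero Laplacian eigenvalues of the unweighted tree. Chowdhury et al. (2016, Theorem 5) prove exponential consensus of (2). In our coordinates this reads
$$\|\Phi(t,s)v\|\le Me^{-\alpha(t-s)}\|v\|\qquad(v\perp\mathbf 1,\ t\ge s\ge0)\tag{3}$$
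for some $M\ge1$, with the guaranteed rate $\alpha=\alpha_v$ given by
$$e^{-2\alpha_vT}=1-\zeta,\qquad \zeta=\frac{2k\lambda_{\min}(\Lambda)\mu_1}{\big(1+k\sqrt{n-1}\,\|\Lambda\|\mu_2\big)^2}.$$

## 4. Event-Triggered Control

Let $\hat x_i$ be the value last broadcast by agent $i$, and put $e=\hat x-x$. All agents broadcast at $t=0$. The closed loop is
$$\dot x=-kL(t)\hat x=-kL(t)(x+e).\tag{4}$$
It preserves the average $\bar x$. The trigger function is
$$f_i=|e_i|-\varepsilon(t),\qquad \varepsilon(t)=ce^{-\beta t},\qquad c>0.$$
The trigger is *static* if $\beta=0$ and *dynamic* if $\beta>0$. At an event of agent $i$, the value $\hat x_i$ is reset to $x_i$.

There are two usual readings of the rule. In the first, an agent broadcasts as soon as $f_i=0$. In the second, it broadcasts at the infimum of the times at which $f_i>0$ would hold if the broadcast values were left unchanged, and the rule is reapplied after each update. Our results hold under either reading. In both, $|e_i|\le\varepsilon$ at all times, with equality just before each event after the initial broadcast.

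**Lemma 1.** *For every $\beta\ge0$, the solution of (4) exists on $[0,\infty)$ and has finitely many events in each bounded interval.*

*Proof.* Between events, $x$ is obtained by integration. Suppose that the events accumulate at a finite time $\tau$. Since $|e_i|\le c$ and $L$ is locally integrable, Gronwall's inequality bounds $x$ on $[0,\tau)$. Hence $\dot x$ is integrable there. But an agent travels at least $\varepsilon(\tau)>0$ between two of its events, which is a contradiction. ∎

The result that we improve is the following.

**Theorem 1** (Arun Kumar et al., 2017, Theorem 2). *Let the weights be bounded and piecewise continuous, and let the edges of a spanning tree be PE. Under the static trigger, $x_e$ converges exponentially to the ball $\|x_e\|\le\rho\kappa_2$, where*
$$\kappa_2=\frac{2c\sqrt{n-1}\,k\|\Lambda\|\,m_v\,\mu_2\,e^{2\alpha_vT}}{e^{\alpha_vT}-1}.$$
*Under the dynamic trigger with $\beta<\alpha_v$, $x_e$ converges to zero at rate $\beta$. There is no Zeno behaviour in either case.*

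Here $m_v\ge1$ is the overshoot constant of (2) in tree-edge coordinates. The constant $\rho$ satisfies $\|x_e\|\le\rho\|x_\tau\|$, where $x_\tau$ collects the states of the tree edges. The range $\beta<\alpha_v$ is the one used in their proof. We do not use Theorem 1 below.

### 4.1 Bounds on the effect of the errors

Put $Q(y)=\sum_{a<b}|y_a-y_b|$. Then $Q(\mathbf 1_i)=n-1$, and $Q(\mathbf 1_i-\mathbf 1_j)=2(n-1)$ for $i\ne j$.

**Lemma 2.** *Let $x$ solve $\dot x=-kL(t)(x+e)$, where $e$ is any measurable signal with $|e_i|\le\varepsilon$ for all $i$. Fix $v\in\mathbb R^n$ and $0\le s\le t$, and put $y(\tau)=\Phi(t,\tau)^\top v$. Then $Q(y(\tau))$ is nondecreasing in $\tau$, and*
$$\big|v^\top\big(x(t)-\Phi(t,s)x(s)\big)\big|\le\int_s^t\varepsilon(\tau)\frac{d}{d\tau}Q(y(\tau))\,d\tau\le\varepsilon(s)Q(v).\tag{5}$$
*Moreover, if $\mathcal G_\infty$ is connected, every solution of (2) converges to its average.*

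*Proof.* We have $\dot y=kLy$. Let $\nu_a=\sum_b\operatorname{sgn}(y_a-y_b)$. If $y_a>y_b$, then $\nu_a-\nu_b\ge2$. Therefore, almost everywhere,
$$\frac{d}{d\tau}Q(y)=\sum_a\nu_a\dot y_a=k\sum_{a<b}w_{ab}(\nu_a-\nu_b)(y_a-y_b)\ge2k\sum_{a<b}w_{ab}|y_a-y_b|\ge\sum_a|\dot y_a|.$$
Also $\frac{d}{d\tau}(y^\top x)=-\dot y^\top e$. Integration from $s$ to $t$ gives (5).

For a solution $z$ of (2), the same computation gives
$$\frac{d}{dt}Q(z)\le-2k\sum_{a<b}w_{ab}|z_a-z_b|.$$
The sum on the right is therefore integrable, so $z$ converges. Its limit has equal entries at the ends of every persistent edge. ∎

Taking $v=\mathbf 1_i$ and $s=0$ shows that $x$ is bounded. If $\mathcal G_\infty$ is connected, taking $v=\mathbf 1_i-\mathbf 1_j$ gives
$$\limsup_{t\to\infty}|x_i(t)-x_j(t)|\le2(n-1)\,\varepsilon(s)\qquad\text{for every }s\ge0.\tag{6}$$

The static trigger has more structure than Lemma 2 uses. Each event changes $\hat x_i$ by exactly $\pm c$, so
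$$\hat x(t)\in\mathbb L:=x(0)+c\,\mathbb Z^n .$$
Dividing the states by $c$ and absorbing $k$ into the weights, we may assume $c=k=1$ when we analyse this trigger.

**Lemma 3.** *Consider the static trigger with $c=k=1$. For almost every $t$ the following holds. Suppose that $S\subseteq V$, $\lambda\in\mathbb R$ and $\xi\in\mathbb L$ satisfy*
$$x_a\ge\xi_a\ge\lambda\quad(a\in S),\qquad x_b\le\xi_b\le\lambda\quad(b\notin S).$$
*Then $\dot x(S)\le0$. If also $x_i>\xi_i$ and $x_j<\xi_j$ for some $i\in S$ and $j\notin S$, then $\dot x(S)\le-w_{ij}(\xi_i-\xi_j)$.*

*Proof.* For almost every $t$, equation (4) holds, and $\dot x_a=0$ for every $a$ with $x_a\in x_a(0)+\mathbb Z$. Fix such a $t$.

If $x_a>\xi_a$, then $\hat x_a>\xi_a-1$, so $\hat x_a\ge\xi_a$. Similarly, $x_a<\xi_a$ implies $\hat x_a\le\xi_a$. Hence an agent in $S$ with $\hat x_a<\lambda$, or outside $S$ with $\hat x_a>\lambda$, has $x_a=\xi_a$ and $\dot x_a=0$. Move all such agents to the other side, obtaining a set $S'$. Then
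$$\dot x(S)=\dot x(S')=-\sum_{a\in S',\,b\notin S'}w_{ab}(\hat x_a-\hat x_b),\tag{7}$$
and $\hat x_a\ge\lambda\ge\hat x_b$ in every term. In the second assertion, $i\in S'$, $j\notin S'$ and $\hat x_i-\hat x_j\ge\xi_i-\xi_j$. ∎

## 5. Consensus Analysis

**Theorem 2.** *Consider (4) with nonnegative, symmetric, locally integrable weights, and let $\mathcal G_\infty$ be connected.*

1. *Under the static trigger, every solution has a finite time $t_*$ such that*
$$|x_i(t)-x_j(t)|\le\big(n-1+d(i,j)\big)\,c\qquad\text{for all }t\ge t_*\text{ and all }i,j.\tag{8}$$
*In particular, the state of every persistent edge is eventually at most $nc$ in absolute value.*

2. *Under the dynamic trigger, $x(t)\to\bar x\mathbf 1$ for every $\beta>0$.*

3. *If (3) also holds and $0\le\beta<\alpha$, then for all $t\ge0$ and all $i,j$,*
$$|x_i(t)-x_j(t)|\le\sqrt2\,Me^{-\alpha t}\|x(0)-\bar x\mathbf 1\|+2(n-1)\frac{\alpha}{\alpha-\beta}\big(M\sqrt n\big)^{\beta/\alpha}ce^{-\beta t}.\tag{9}$$
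*Under (3), the disagreement is $O(te^{-\alpha t})$ if $\beta=\alpha$, and $O(e^{-\alpha t})$ if $\beta>\alpha$.*

*There is no Zeno behaviour for any $\beta\ge0$. Conversely, if $\mathcal G_\infty$ is disconnected, then for either trigger $\liminf_{t\to\infty}\max_{i,j}|x_i-x_j|$ is unbounded as a function of $x(0)$.*

The main assertion is part 1. For bounded weights, part 2 can also be obtained by treating $Le$ as an integrable disturbance.

**Note.** Under the hypotheses of Theorem 1, the bound (8) gives $\|x_e\|\le\rho\,nc\sqrt{n-1}$ after a finite time. This is always smaller than the radius $\rho\kappa_2$ computed with the guaranteed rate $\alpha_v$.

To see this, let the tree have maximum degree $D$. The largest branch at a centroid has $q$ nodes, where $(n-1)/D\le q\le n/2$. Its indicator, used in the Rayleigh quotient, gives $\lambda_{\min}(\Lambda)\le n/(q(n-q))\le2D/(n-1)$. Since $\|\Lambda\|\ge D+1$, we get $\|\Lambda\|/\lambda_{\min}(\Lambda)\ge n/2$. Also $e^{2\alpha_vT}/(e^{\alpha_vT}-1)\ge2/\zeta$. Therefore
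$$\kappa_2\ \ge\ nc\sqrt{n-1}\cdot\frac{\mu_2}{\mu_1}\big(1+k\sqrt{n-1}\,\|\Lambda\|\mu_2\big)^2 .$$

Part 1 follows from the next lemma, which needs no connectivity assumption. Put
$$R=\max_{i,j}|x_i(0)-x_j(0)|,\qquad N=\binom n2\max\{R/c,\ n-1\}.$$

**Lemma 4.** *Under the static trigger, $[0,\infty)$ can be partitioned into at most $N+1$ intervals with the following property. For each interval $I$ there is $u\in\mathbb L$ such that*
$$x(t)\in u+cP\quad(t\in I),\qquad k\big(|u_i-u_j|-c\big)\int_Iw_{ij}\le c\quad\text{whenever }|u_i-u_j|>c.\tag{10}$$

*Proof.* Take $c=k=1$. For a given $u\in\mathbb L$, write $\pi(t)=x(t)-u$ and $\sigma_S(t)=\sigma_S(\pi(t))$. Call $u$ *reduced at time $t$* if there is no pair $a,b$ with
$$u_a>u_b+1\qquad\text{and}\qquad\pi(t)+\mathbf 1_a-\mathbf 1_b\in P.\tag{11}$$

*Step 1: the state cannot leave $u+P$ while $u$ is reduced.* Suppose that $\pi(t_1)\in P$ and that $u$ is reduced at $t_1$. We show that $\pi(t)\in P$ on some interval $[t_1,t_1+\delta]$ with $\delta>0$.

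Let $S$ be a nonempty proper set with $\sigma_S(t_1)=0$, and let $r=n-|S|$. Take $a\in S$ and $b\notin S$. By (1), $\pi_a(t_1)\ge r$ and $\pi_b(t_1)\le r-1$. Hence $\pi(t_1)+\mathbf 1_b-\mathbf 1_a$ lies on the segment from $\pi(t_1)$ to the vector obtained by swapping its entries $a$ and $b$. It therefore belongs to $P$. Since $u$ is reduced,
$$u_b\le u_a+1\qquad(a\in S,\ b\notin S).\tag{12}$$

Let $\psi(t)=\min_{S\subseteq V}\sigma_S(t)$, so that $\psi(t_1)=0$. The slacks of $\emptyset$ and $V$ are identically zero. By continuity, for $t$ near $t_1$ every other minimizing set $S$ has $\sigma_S(t_1)=0$, and so satisfies (12).

For such a set, minimality and (1) give $\pi_a(t)\ge r$ on $S$ and $\pi_b(t)\le r-1$ off $S$. By (12), Lemma 3 applies with
$$\xi_a=u_a+r\ \ (a\in S),\qquad \xi_b=u_b+r-1\ \ (b\notin S),\qquad \lambda=r+\min_{a\in S}u_a .$$
Thus $\dot\psi\ge0$ almost everywhere near $t_1$. So $\psi\ge0$, that is $\pi\in P$, on some $[t_1,t_1+\delta]$.

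*Step 2: finitely many exchanges suffice.* Let $\pi^0$ assign the ranks $0,\dots,n-1$ to the agents in increasing order of $x(0)$. Start with $u=u^0:=x(0)-\pi^0$.

Keep $u$ until the first time at which it is not reduced. If there is any such time, there is a first one, because $P$ is closed. By Step 1 and closedness, $\pi\in P$ up to and including that time. Then choose a pair satisfying (11) and replace $u$ by $u-\mathbf 1_a+\mathbf 1_b$. The new $\pi$ is again in $P$. Repeat this procedure, possibly at the same instant.

To count the exchanges, put
$$g(s)=\#\{m\in\mathbb Z:\ 1\le m<|s|\},\qquad J(u)=\sum_{a<b}g(u_a-u_b).$$
The difference $h(s)=g(s)-g(s-1)$ equals $-1$ for $s<0$, $0$ for $0\le s\le1$, and $1$ for $s>1$. In particular, $h$ is nondecreasing.

Consider an exchange, and let $s=u_a-u_b>1$. The term of the pair $a,b$ changes by $-h(s)-h(s-1)\le-1$. For any third agent $l$, the two terms joining $l$ to $a$ and $b$ change in total by
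$$h(u_b+1-u_l)-h(u_a-u_l)\le0 .$$
So each exchange lowers $J$ by at least one. Since $|u^0_a-u^0_b|\le\max\{R,n-1\}$, there are at most $J(u^0)\le N$ exchanges.

We obtain at most $N+1$ intervals. On each of them $u$ is constant and reduced, and $\pi\in P$.

*Step 3: a large gap in $u$ limits the weight of an edge.* Fix one such interval $I$, and suppose that $u_i>u_j+1$. Put
$$\theta=\tfrac12(u_i+u_j-1),\qquad H=\{a:u_a>\theta+1\},\qquad K=\{b:u_b<\theta\}.$$
Then $i\in H$ and $j\in K$. Let $\mathcal F$ be the family of sets that contain $H$ and avoid $K$, and put
$$\chi(t)=\min_{S\in\mathcal F}\sigma_S(t)\ge0 .$$

We first show that $\chi<1$ on $I$. At a given time, take $a\in H$ with the least $\pi_a$ and $b\in K$ with the greatest $\pi_b$. Since $u_a>u_b+1$ and $u$ is reduced, $\pi+\mathbf 1_a-\mathbf 1_b\notin P$. Hence some set containing $a$ but not $b$ has slack less than $1$.

Let $S$ have the least slack among the sets containing $a$ but not $b$, and let $r=n-|S|$. All slacks are nonnegative, so (1) gives
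$$\pi_a\ge r-\sigma_S>r-1,\qquad \pi_b\le r-1+\sigma_S<r.$$
Thus $\pi>r-1$ throughout $H$, and $\pi<r$ throughout $K$. By (1), adding a missing element of $H$ to $S$ would lower its slack. So would removing an element of $K$. Hence $S\in\mathcal F$, and $\chi<1$.

Now let $S$ be any minimizer in $\mathcal F$, and put $r=n-|S|$ and $\lambda=\theta+r$. Equation (1) gives the second column of the table below. In the first and last rows we use $\sigma_S<1$ and the nonnegativity of all slacks. In the middle rows we use minimality in $\mathcal F$.

| agent $a$ | bound on $\pi_a$ | choice of $\xi_a$ | position of $\xi_a$ |
|---|---|---|---|
| in $H$ | $\pi_a>r-1$ | $u_a+r-1$ | $>\lambda$ |
| in $S\setminus H$ | $\pi_a\ge r$ | $u_a+r$ | $\ge\lambda$ |
| outside $S\cup K$ | $\pi_a\le r-1$ | $u_a+r-1$ | $\le\lambda$ |
| in $K$ | $\pi_a<r$ | $u_a+r$ | $<\lambda$ |

Lemma 3 applies, with $x_i>\xi_i$ and $x_j<\xi_j$. It yields
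$$\dot\chi\ge w_{ij}\,(u_i-u_j-1)\qquad\text{almost everywhere on }I.$$
Since $0\le\chi<1$, integration gives (10). ∎

*Proof of Theorem 2.* **Static trigger.** Let $t_*$ be the left endpoint of the last interval in Lemma 4. This interval is unbounded, so (10) forces $|u_i-u_j|\le c$ on every persistent edge. Hence $|u_i-u_j|\le d(i,j)c$ for all $i,j$. Since $P\subseteq[0,n-1]^n$, the bound (8) follows.

**Dynamic trigger.** Let $s\to\infty$ in (6), and recall that the average is preserved.

**Rates.** Apply (5) with $s=0$ and $v=\mathbf 1_i-\mathbf 1_j$. The nominal term $|v^\top\Phi(t,0)x(0)|$ is at most the first term of (9).

Both $\Phi$ and $\Phi^\top$ preserve $\mathbf 1^\perp$, so (3) also holds for $\Phi^\top$. For $y\perp\mathbf 1$, the Cauchy–Schwarz inequality gives $Q(y)\le n\sqrt{(n-1)/2}\,\|y\|$. Combining this with the monotonicity of $Q(y(\tau))$, we get
$$Q(y(\tau))\le2(n-1)\min\{1,\,Be^{-\alpha(t-\tau)}\},\qquad B=M\sqrt n .$$
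After an integration by parts, the integral in (5) is at most
$$2(n-1)\,ce^{-\beta t}\Big(1+\beta\int_0^te^{\beta s}\min\{1,Be^{-\alpha s}\}\,ds\Big).$$
For $\beta<\alpha$, split the integral at $s=(\ln B)/\alpha$. The bracket is then at most $B^{\beta/\alpha}\alpha/(\alpha-\beta)$, which proves (9). For $\beta\ge\alpha$, bound the minimum by $Be^{-\alpha s}$ to obtain the other two rates.

**Necessity of connectivity.** Let $S\ne V$ be a component of $\mathcal G_\infty$. Choose $s$ such that
$$k\sum_{a\in S,\,b\notin S}\int_s^\infty w_{ab}\le\tfrac14 .$$
Let $z$ be the solution of (2) on $[0,\infty)$ for which $z(s)$ is the indicator vector of $S$. For $t\ge s$ its entries lie in $[0,1]$, and its sum over $S$ changes by at most $1/4$. So some entry is at least $3/4$ and some entry is at most $1/4$.

Take $x(0)=\Theta z(0)$ with $\Theta>0$. By (5), for all $t\ge s$,
$$\max_{i,j}|x_i(t)-x_j(t)|\ge\Theta/2-2(n-1)c .$$
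This is arbitrarily large for large $\Theta$.

**Ruling out Zeno behaviour.** This is Lemma 1. ∎

**Note.** Bounded weights give a uniform bound on the inter-event times. Suppose that $\sum_jw_{ij}\le\Delta$ for all $i$, and that $\max_{a,b}|x_a-x_b|\le C\varepsilon(t)$ between two consecutive events of an agent. Then $|\dot x_i|\le k\Delta(C+2)\varepsilon(t)$, so the time $\gamma$ between these events satisfies
$$\gamma e^{\beta\gamma}\ge\frac1{k\Delta(C+2)}.$$
For the static trigger we may take $C=R/c+2(n-1)$ at all times, and $C=n-1+\operatorname{diam}\mathcal G_\infty$ after $t_*$. For the dynamic trigger under (3) with $\beta<\alpha$, the bound (9) supplies $C$.

The time $t_*$ depends on the solution. Under excitation, Lemma 4 also gives a uniform estimate of the transient.

**Corollary 1.** *Consider the static trigger. Suppose that $\int_t^{t+T}w_{ij}\ge\mu_1>0$ for all $t\ge0$ and all edges of a connected spanning subgraph $\mathcal H$, with distance $d_{\mathcal H}$. For every $\eta>0$,*
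$$|x_i(t)-x_j(t)|\le\big(n-1+(1+\eta)\,d_{\mathcal H}(i,j)\big)c\qquad\text{for all }i,j,$$
*except on a set of times of measure at most $(N+1)\,T\big(1+1/(k\mu_1\eta)\big)$.*

*Proof.* The inequality can fail on an interval $I$ of Lemma 4 only if $|u_a-u_b|>(1+\eta)c$ on some edge of $\mathcal H$. In that case (10) gives $k\eta\mu_1\lfloor|I|/T\rfloor\le1$. Sum over the intervals. ∎

### 5.1 Sharpness of the bound

Let $\mathcal G$ be connected. Consider all bounded, piecewise constant weights on $\mathcal G$ for which every edge is PE, with constants that may depend on the weights. For these weights $\mathcal G_\infty=\mathcal G$, and the hypotheses of Theorem 1 hold.

For $i\ne j$, let $\Omega_{ij}$ be the supremum of $\limsup_{t\to\infty}|x_i-x_j|/c$ under the static trigger, over all these weights and all initial states. Theorem 2 gives $\Omega_{ij}\le n-1+d(i,j)$.

**Theorem 3.** *Let $\mathcal G$ be connected.*

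1. *If $\mathcal G$ is a cocomparability graph, then $\max_{i\ne j}\Omega_{ij}=n-1+\operatorname{diam}\mathcal G$.*

2. *For every $\mathcal G$ and all $i\ne j$,*
$$\Omega_{ij}\ge\max\Big\{\frac{n-1}2,\ 2d(i,j)\Big\}\ge\frac25\big(n-1+d(i,j)\big).$$

3. *If the triggering errors are replaced by arbitrary measurable errors with $|e_a|\le c$, the corresponding supremum equals $2(n-1)$, for every $\mathcal G$ and all $i\ne j$.*

**Note.** Part 1 covers every $n$ and every diameter from $1$ to $n-1$: take a complete graph, or a path with extra leaves at an interior node. Part 3 shows that (8) cannot be derived from the size of the errors alone when $d(i,j)<n-1$.

*Proof.* Take $c=k=1$. In parts 1 and 2 we choose *generic* initial states, in which no two entries differ by an integer.

**Moves.** Suppose that $x=y\in\mathbb L$ at some integer time, and that $y_a>y_b$ on an edge $ab$. We claim that a suitable constant weight on this edge alone produces
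$$x=y-\mathbf 1_a+\mathbf 1_b$$
one time unit later. We call this a *move*.

Under the first reading of the trigger, $\hat x=y$, and the weight $1/(y_a-y_b)$ works.

Under the second reading, $\hat x-y$ has entries in $\{-1,0,1\}$. Activate the edge and carry out any immediate events. These do not depend on the size of the positive weight. Afterwards $\hat x_a\ne\hat x_b$, by genericity. If $\hat x_a<\hat x_b$, then $\hat x_a=y_a-1$ or $\hat x_b=y_b+1$, and that agent would have another immediate event. So $\hat x_a>\hat x_b$. Absence of immediate events then also gives $\hat x_a\in\{y_a-1,y_a\}$ and $\hat x_b\in\{y_b,y_b+1\}$. The weight $1/(\hat x_a-\hat x_b)$ now transfers one unit without an intermediate event. This proves the claim.

By Lemma 2 the state is bounded. Hence any sequence of moves visits finitely many lattice states and uses finitely many weight values. If every edge is used in every window of some fixed length, then every edge is PE.

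**Part 1.** Let $\prec$ be the partial order. We first find a pair at distance $\operatorname{diam}\mathcal G$ with $j$ minimal and $i$ maximal. For a complete graph any pair will do.

Otherwise, a diametral pair is comparable, say $a\prec b$. Suppose that $a'\prec a$. On a shortest path from $a'$ to $b$, let $l$ be the first node that is not strictly below $a$. Its predecessor is strictly below $a$ and is incomparable with $l$, so $l\not\succeq a$. Hence $l$ is adjacent to $a$, and
$$d(a,b)\le1+d(l,b)\le d(a',b).$$
So we may replace $a$ by a minimal element $j$ and, symmetrically, $b$ by a maximal element $i$.

Fix a small $\eta>0$. Let $u$ be a generic perturbation of $-(1-\eta)d(i,\cdot)$, small enough that
$$|u_a-u_b|<1\ \text{ on every edge},\qquad u_i-u_j\ge(1-2\eta)\,d(i,j).$$
To each linear extension of $\prec$ associate the state $u+\pi$, where $\pi_a\in\{0,\dots,n-1\}$ is the position of $a$. Suppose that $a,b$ are incomparable and $\pi_a=\pi_b+1$. Then $x_a>x_b$, and a move on $ab$ swaps their positions.

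Any two linear extensions are joined by such swaps: repeatedly swap a consecutive pair on whose order they disagree. Every incomparable pair occurs in both orders among the linear extensions. Therefore there is a closed sequence of moves that uses every edge and starts at an extension with $j$ first and $i$ last.

Repeat this sequence forever. At the start of every repetition,
$$x_i-x_j\ge n-1+(1-2\eta)\,d(i,j).$$
Let $\eta\to0$.

**Part 2, the bound $2d(i,j)$.** Start from a small generic perturbation of $-(2-\eta)d(i,\cdot)$. The gap $s$ across each edge then lies in $(0,2)$. A move changes the signed gap from $s$ to $s-2<0$, and a second move on the same edge restores it. Perform two moves on each edge in turn, repeat forever, and let $\eta\to0$.

**A pumping construction.** Fix a spanning tree and a number $\gamma>0$. Suppose that a fixed positive amount can be transferred along a tree edge from $a$ to $b$ whenever $x_b-x_a<\gamma$. Write $\bar x_A$ for the average over $A$. For every subtree $\mathcal T$ with $m$ nodes, we claim the following, starting from any state.

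- (a) For any node $l$ of $\mathcal T$, finitely many transfers inside $\mathcal T$ achieve $x_l\ge\bar x_{\mathcal T}+(m-1)\gamma/2$. Likewise, they can achieve $x_l\le\bar x_{\mathcal T}-(m-1)\gamma/2$.
- (b) If an edge $ab$ splits $\mathcal T$ into $A\ni a$ and $B\ni b$, finitely many transfers inside $\mathcal T$ achieve $\bar x_B-\bar x_A\ge m\gamma/2$.

We use induction on $m$. The case $m=1$ is trivial.

For (b), suppose that $\bar x_B-\bar x_A<m\gamma/2$. Use (a) to raise $a$ inside $A$ and to lower $b$ inside $B$. The two averages do not change, and now
$$x_b-x_a\le\bar x_B-\bar x_A-(m-2)\gamma/2<\gamma .$$
A transfer from $a$ to $b$ is therefore possible. It increases $\bar x_B-\bar x_A$ by a fixed amount, so finitely many repetitions give (b).

For (a), apply (b) to an edge at $l$, with $l\in B$. Then $\bar x_B-\bar x_{\mathcal T}\ge|A|\gamma/2$. Raising $l$ inside $B$ gains a further $(|B|-1)\gamma/2$. Lowering is symmetric. This proves the claim.

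Now apply (b) to an edge of the spanning tree that separates $j\in A$ from $i\in B$. Then raise $i$ inside $B$ and lower $j$ inside $A$. We obtain
$$x_i-x_j\ge n\gamma/2+(n-2)\gamma/2=(n-1)\gamma.\tag{13}$$

A *round* consists of this procedure, followed by one transfer on each edge of $\mathcal G$, from an endpoint with the larger state. In both applications below, the states between transfers lie in a bounded subset of a lattice, which is finite. So the rounds can be chosen to have bounded length. Repeating them makes every edge PE, and (13) holds infinitely often.

**Part 2, the bound $(n-1)/2$.** Two-colour the spanning tree. Choose generic initial states at distance less than $\eta/2$ from $0$ or from $1/2$, according to the colour. On a tree edge, $x_b-x_a<\frac12-\eta$ then implies $x_b<x_a$, so a move is possible. Use (13) with $\gamma=\frac12-\eta$, and let $\eta\to0$.

The last inequality of part 2 follows by averaging the two lower bounds with weights $4/5$ and $1/5$.

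**Part 3.** The upper bound is (6). For the lower bound, start from $x(0)=0$. Activate one edge $ab$ with constant weight $w$, and set $e_a=1$ and $e_b=-1$. The gap $s=x_b-x_a$ then obeys
$$\dot s=2w(2-s).$$
If $s<2-2\eta$, a suitable $w$ transfers exactly $\eta/2$ from $a$ to $b$ in unit time. Use (13) with $\gamma=2-2\eta$, and let $\eta\to0$. ∎

### 5.2 Consensus in switching and directed topologies

Corollary 1 of Arun Kumar et al. (2017) treats switching graphs that are jointly connected over uniformly bounded intervals. The uniform bound can be dropped.

**Corollary 2.** *Let the undirected graph switch with a positive dwell time, and let the active edges have locally integrable weights bounded below by a positive constant. Suppose that the union of the graphs over $[t,\infty)$ is connected for every $t$. Then parts 1 and 2 of Theorem 2 hold, where $d$ is the distance in the graph of edges that are active at arbitrarily large times.*

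*Proof.* These edges are exactly the persistent ones. Since there are finitely many edges, they coincide with the union over $[t,\infty)$ for large $t$. Hence they form a connected graph. ∎

**Corollary 3.** *Let the weights be nonnegative, locally integrable and possibly asymmetric, with $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$ and almost all $t$. Then Lemma 4, Theorem 2(1) and Corollary 1 hold, with $(w_{ij}+w_{ji})/2$ in place of $w_{ij}$ in their hypotheses and conclusions.*

*Proof.* Lemma 1 is unchanged, and the average is still preserved. By balance, (7) becomes
$$\dot x(S')=-\sum_{a\in S',\,b\notin S'}\big[w_{ab}(\lambda-\hat x_b)+w_{ba}(\hat x_a-\lambda)\big],$$
and every term of the sum is nonnegative. So Steps 1 and 2 of Lemma 4 are unchanged. In Step 3 we have $\xi_i-\lambda=\lambda-\xi_j=(u_i-u_j-1)/2$. Hence
$$\dot\chi\ge\tfrac12(w_{ij}+w_{ji})(u_i-u_j-1),$$
and the remaining arguments are the same. ∎

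## 6. Example

Consider four agents on a star with centre $2$. Take $c=k=1$ and the first reading of the trigger. On each interval $[t,t+1)$ one edge is active, as listed below, and the schedule has period $6$. The values in the table are exact.

| $t$ | $x(t)$ | active edge | weight |
|---|---|---|---|
| 0 | $(0,\ 1.9,\ 2,\ 4.8)$ | $\{1,2\}$ | $10/19$ |
| 1 | $(1,\ 0.9,\ 2,\ 4.8)$ | $\{1,2\}$ | $10$ |
| 2 | $(0,\ 1.9,\ 2,\ 4.8)$ | $\{2,3\}$ | $10$ |
| 3 | $(0,\ 2.9,\ 1,\ 4.8)$ | $\{2,4\}$ | $10/19$ |
| 4 | $(0,\ 3.9,\ 1,\ 3.8)$ | $\{2,4\}$ | $10$ |
| 5 | $(0,\ 2.9,\ 1,\ 4.8)$ | $\{2,3\}$ | $10/19$ |

We have $x(6)=x(0)$, and the orbit stays in $u+P$ with $u=(0,\ 0.9,\ 0,\ 1.8)$. The disagreement $x_4-x_1$ returns to $4.8$ in every period. Theorem 2 gives the bound $3+2=5$, whereas the estimate (6) gives $6$.

Now add the edge $\{1,4\}$ with weight $\delta/(1+t)$, where $\delta>0$ is arbitrarily small. This edge is persistent but not PE. By Theorem 2, every solution then satisfies $|x_4-x_1|\le4$ after a finite time.

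## 7. Conclusions

Under the static trigger with a common threshold and an initial broadcast, connectivity of the persistent graph gives the bound $(n-1+d(i,j))c$ in finite time, whatever the gain and the weights. The resulting bound on the largest disagreement is exact on connected cocomparability graphs, and within a factor $5/2$ on all connected graphs. The dynamic trigger gives Zeno-free consensus under the same condition, which is necessary in both cases.

We have not determined the exact constant on the remaining graphs, and we do not claim that the constant in (9) is optimal. The proof of (8) needs the thresholds to be equal and constant. For unequal thresholds not exceeding $c$, Lemma 2 still gives the asymptotic bound $2(n-1)c$.
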